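\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\boldsymbol{1}}

\title{Sharing among many: Pareto frontiers of reversible resource pooling in loss systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merging independent loss systems can leave some of their owners worse off. For two Erlang-B providers and two particular partial sharing models, Nandigam, Jog, Manjunath, Nair and Prabhu showed that mutually beneficial Pareto-efficient configurations exist. In each of them, one provider has \emph{full access}: its calls are blocked only when every server is busy.

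We extend this theorem to any number of providers, first with per-provider versions of the two models. There, a configuration is undominated if and only if some provider has full access, and each positive proportion of gains is realized by exactly one Pareto-efficient configuration. We then allow every admission rule that makes the vector of call counts reversible. In this class too, every undominated configuration gives some provider full access. Moreover, its performance can be reproduced by a rule that ranks the providers in the same order in every state. One consequence is that the Nash bargaining solution of the two-provider bounded overflow model is unique. Finally, we show that full access can fail, already for two providers, when non-reversible rules are allowed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Cellular operators, hospitals and computing facilities all hold costly capacity against random demand, and turn requests away when it runs out. Providers of the same service can reduce these losses by lending idle capacity to one another. When no money changes hands, however, an agreement has to lower the blocking probability of every participant, and a complete merger may not do so.

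In \cite{NJMNP}, Nandigam et al.\ study this problem for two M/M/N/N systems. They propose a \emph{probabilistic} model, where overflow calls are accepted with a fixed probability, and a \emph{bounded overflow} model, where their number is capped. Their main result \cite[Theorem~2]{NJMNP} is that in either model, Pareto-efficient configurations exist, and each has one provider yielding all its free servers to the other. We say that the latter provider has \emph{full access}. In \cite{Mete}, partial pooling is studied for two redundancy systems, and the case of more providers is raised as future work.

The proof in \cite{NJMNP} multiplies two inequalities between partial derivatives, so it is tied to two providers with one parameter each. In this paper we remove both restrictions. We allow any number of providers, and any admission rule under which the call counts form a reversible process. Reversibility is the property that gives the models of \cite{NJMNP} their product form and their insensitivity to holding time distributions.

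Reversible rules have been studied for a single revenue maximizing operator, under the name \emph{balanced} policies \cite{BJP}. In \cite{JM,CM}, it is shown that an optimal balanced policy can be taken to be deterministic, that is, coordinate convex. For two classes of calls, optimal coordinate convex policies of threshold type are obtained in \cite{FGH,RT}. Up to three queues sharing a buffer are treated in \cite{FG}, and necessary conditions for optimality over general feasibility regions are derived in \cite{Cello}. Our key lemma applies to any number of classes with one server per call. It shows that every optimal coordinate convex policy orders the classes by revenue rate, and never denies a free server to the top class. We are not aware of an earlier proof of this for an arbitrary number of classes.

If reversibility is not required and the holding times are exponential with a common mean, trunk reservation is optimal \cite{Miller}. For two classes with different means, sufficient conditions for some class to be always admitted are given in \cite{OBW}.

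A small example shows the kind of agreement that becomes possible with more than two providers. Let $P_1,P_2,P_3$ own one server each, with loads of $1/2$, $2$ and $2$ Erlangs. Their standalone blocking probabilities are $1/3$, $2/3$ and $2/3$. Full pooling gives each of them $0.49$, which $P_1$ will refuse. Suppose instead that $P_1$ may take any free server, while $P_2$ and $P_3$ may \emph{jointly} hold at most two. The blocking probabilities are then $0.22$, $0.62$ and $0.62$, and everyone gains. This rule is reversible, but it does not consist of separate limits on the providers.

Section~\ref{sec:model} sets up the sharing models and states their monotonicity properties. Section~\ref{sec:pareto} contains the two extensions of \cite[Theorem~2]{NJMNP}. Theorem~\ref{thm:param} determines the Pareto frontier of the probabilistic and bounded overflow models for any number of providers, and Theorem~\ref{thm:main} treats all reversible rules. Section~\ref{sec:economics} derives uniqueness results for bargaining solutions. In Section~\ref{sec:large}, a large two-provider system shows that reversibility cannot be dropped. Section~\ref{sec:discuss} lists what remains open.

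\section{Model and Preliminaries}
\label{sec:model}

There are $K\ge2$ providers $P_1,\dots,P_K$. Provider $P_i$ owns $N_i\ge1$ servers, and its calls arrive as a Poisson process of rate $\lambda_i>0$. Each call needs one server, for a holding time with mean $1/\mu_i$. Arrival processes and holding times are independent. Put $a_i=\lambda_i/\mu_i$ and $C=\sum_iN_i$. We write
\[
E(m,a)=\frac{a^m/m!}{\sum_{k=0}^m a^k/k!},\qquad h(m,a)=a\,(1-E(m,a))
\]
for the Erlang-B formula and the corresponding carried load. Thus $h(m,a)$ is the mean of the Poisson$(a)$ law truncated to $\{0,\dots,m\}$. It is strictly concave in $m\in\Z_+$.\footnote{See \cite{Messerli}. Strictness also follows from \cite{JvD}, where the analytic and non-affine extension of $E(\cdot,a)$ to real arguments is shown to be convex.}

As in \cite{NJMNP}, calls may be repacked. The state is therefore the vector $n$ of active calls, which lies in
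\[
M:=\{n\in\Z_+^K:\ |n|\le C\},\qquad |n|:=n_1+\dots+n_K .
\]
A \emph{sharing rule} admits a call of $P_i$ in state $n$ with probability $p_i(n)$, where $p_i(n)=0$ if $|n|=C$. With exponential holding times, the state is a Markov chain with a unique stationary distribution $\nu$. The blocking probability $B_i$ and the carried load $L_i$ of $P_i$ satisfy
\[
B_i=1-\sum_n\nu(n)p_i(n),\qquad L_i:=\bE_\nu[n_i]=a_i(1-B_i).
\]

\begin{definition}
Provider $P_i$ has \emph{full access} if $p_i(n)=1$ in every recurrent state with $|n|<C$. A rule is \emph{ranked} if the providers can be listed as $i_1,\dots,i_K$ so that $p_{i_1}(n)\ge\dots\ge p_{i_K}(n)$ in every recurrent state.
\end{definition}

We will use the likelihood ratio order \cite{SS}. A distribution $q'$ on the integers is \emph{larger} than $q$ in this order if $q'(t)q(s)\ge q'(s)q(t)$ for all $s<t$. In that case $q'$ stochastically dominates $q$. If also $q'\ne q$ and the supports are finite, every strictly increasing function has a strictly larger mean under $q'$.

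For example, under any rule, balancing the flows between $\{n_i\le k\}$ and its complement gives $(k+1)\bP(n_i=k+1)\le a_i\bP(n_i=k)$. Comparison with the truncated Poisson law then yields
\begin{equation}
\label{eq:cap}
L_i\le h(m,a_i)\quad\text{whenever }\bP(n_i\le m)=1 .
\end{equation}

\subsection{Balanced sharing model}

A configuration of the \emph{balanced} model is a function $\Phi:M\to[0,1]$ that is nonincreasing in each coordinate and has $\Phi(0)=1$. It prescribes
\[
p_i(n)=\Phi(n+e_i)/\Phi(n)\qquad(|n|<C,\ \Phi(n)>0),
\]
where $e_i$ is the $i$th unit vector. States with $\Phi(n)=0$ are not recurrent. Let $\sigma(n):=\prod_i a_i^{n_i}/n_i!$. The next lemma is standard; see \cite{BJP,JM,CM}.

\begin{lemma}
\label{lem:product}
Under a balanced configuration, $\nu$ is proportional to $\sigma\Phi$. A sharing rule gives a reversible chain if and only if it agrees with a balanced configuration on its recurrent states. The carried load vectors of the balanced configurations form a convex polytope $\mathcal L$.
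\end{lemma}

\begin{proof}
Detailed balance says that $\nu/\sigma$ is multiplied by $p_i(n)$ in passing from $n$ to $n+e_i$. This gives the first two claims. Hence the stationary distributions of the model are the probability vectors $\nu$ for which $\nu/\sigma$ is nonincreasing. These form a polytope, and $L$ is linear in $\nu$.
\end{proof}

The stationary distribution of a balanced configuration is unchanged if the holding times have general distributions with the same means \cite{Zachary}. All results outside Section~\ref{sec:large} therefore hold for such distributions.

In terms of $\Phi$, full access for $P_i$ means $\Phi(n+e_i)=\Phi(n)$ for $|n|<C$. Being ranked means that for some listing,
\begin{equation}
\label{eq:ranked}
\Phi(n+e_{i_1})\ge\dots\ge\Phi(n+e_{i_K})\qquad(|n|<C).
\end{equation}

\subsection{Probabilistic and bounded overflow models}

In these two models, a configuration is a vector $y\in[0,1]^K$, where $y_i$ measures how much $P_i$ may borrow. If some server is free, a call of $P_i$ is admitted with probability $\alpha_i(n_i)$, defined as follows.
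\begin{itemize}
\item \emph{Probabilistic model:} $\alpha_i(k)=1$ for $k<N_i$, and $\alpha_i(k)=y_i$ for $k\ge N_i$.
\item \emph{Bounded overflow (BO) model:} $\alpha_i(k)=\min\{1,\max\{0,c_i-k\}\}$, with the cap $c_i=N_i+y_i(C-N_i)$.
\end{itemize}
Both are balanced, with $\Phi(n)=\prod_ig_i(n_i)$ and $g_i(m)=\prod_{k<m}\alpha_i(k)$. In particular, $B$ is continuous in $y$. No pooling corresponds to $y=0$, and $P_i$ has full access exactly when $y_i=1$. For $K=2$ these are the models of \cite{NJMNP}, whose parameters are $(x_1,x_2)=(y_2,y_1)$.

\subsection{Monotonicity properties of the carried loads}

The following is the part of \cite[Theorem~1]{NJMNP} that we need, for $K$ providers.

\begin{theorem}
\label{thm:mono}
In the probabilistic or the BO model, increase $y_i$ and keep the other parameters fixed.
\begin{enumerate}
\item For $j\ne i$, the load $L_j$ does not increase. It strictly decreases if $y_j=1$.
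\item The total $L_1+\dots+L_K$ strictly increases.
\end{enumerate}
\end{theorem}

Thus the provider that borrows more gains more carried load than the others lose together. The proof is in Appendix~\ref{app:mono}. It handles both models at once, by likelihood ratio comparisons of the kind used in \cite{Efron,RY}.

\section{Efficient Sharing Configurations}
\label{sec:pareto}

We ask two questions about each model.
\begin{enumerate}
\item Can all $K$ providers gain at the same time?
\item What do the configurations that admit no further improvement look like?
\end{enumerate}
The terminology is that of \cite{NJMNP}.

\begin{definition}
A configuration is \emph{QoS-stable} if every gain $\Delta_i:=E(N_i,a_i)-B_i$ is positive. It is \emph{efficient} in a model if no configuration of that model lowers some $B_i$ without raising another. It is \emph{Pareto-efficient} if it is both QoS-stable and efficient.
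\end{definition}

Efficiency depends on the set of competitors, so the parametric models and the balanced model need separate arguments.

\subsection{The probabilistic and bounded overflow models}

\begin{theorem}
\label{thm:param}
For any $K\ge2$, the following hold in the probabilistic model and in the BO model.
\begin{enumerate}
\item A configuration $y$ is efficient if and only if $y_i=1$ for some $i$.
\item For each $d\in(0,\infty)^K$, exactly one Pareto-efficient configuration has a gain vector $\Delta$ proportional to $d$. In particular, Pareto-efficient configurations exist.
\end{enumerate}
\end{theorem}

The case $K=2$ contains \cite[Theorem~2]{NJMNP}. Statement~2 identifies the Pareto frontier with an open simplex of dimension $K-1$: however unequal the providers are, they can divide the gains in any positive proportions. The theorem rests on two lemmas, each valid in both models.

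\begin{lemma}
\label{lem:improve}
For every $y^0\in[0,1)^K$ and $d\in(0,\infty)^K$, there are $t>0$ and a configuration $y\ge y^0$ with $\max_iy_i=1$ such that $B(y^0)-B(y)=td$.
\end{lemma}

\begin{lemma}
\label{lem:rigid}
If $\max_iy_i=1$ and $B(y')\le B(y)$ componentwise, then $y'=y$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
The two lemmas give the two directions of Statement~1. Lemma~\ref{lem:improve} with $y^0=0$ gives existence in Statement~2. Two gain vectors proportional to $d$ are comparable componentwise, so Lemma~\ref{lem:rigid} gives uniqueness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:improve}]
For $z$ in the unit simplex of $\R^K$, define the continuous functions
\[
y(z)=y^0+\frac{z}{\max_i z_i/(1-y_i^0)},\qquad
\gamma_i(z)=\frac{B_i(y^0)-B_i(y(z))}{d_i}.
\]
Then $\max_iy_i(z)=1$. Move from $y^0$ to $y(z)$ one coordinate at a time. Theorem~\ref{thm:mono} shows that $\sum_ia_id_i\gamma_i(z)>0$, and that $\gamma_i(z)\le0$ if $z_i=0$. So $\max_j\gamma_j(z)$ is positive, and is attained at an index $i$ with $z_i>0$.

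The Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM} states that closed subsets $A_1,\dots,A_K$ of the simplex have a common point if each $z$ lies in some $A_i$ with $z_i>0$. Apply it to $A_i=\{z:\gamma_i(z)=\max_j\gamma_j(z)\}$. At a common point, all the $\gamma_i$ take the same positive value $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
We adapt an argument familiar from systems of gross substitutes; see, e.g., \cite{BGH}. Let $W=\{i:y'_i\le y_i\}$ and $L_W=\sum_{i\in W}L_i$, and let $z$ be the componentwise minimum of $y$ and $y'$.

Passing from $z$ to $y'$ raises only coordinates outside $W$, so $L_W(y')\le L_W(z)$ by Theorem~\ref{thm:mono}. Passing from $z$ to $y$ raises only coordinates in $W$. If $z\ne y$, this strictly increases the total load and increases no load outside $W$, so $L_W(z)<L_W(y)$. That contradicts $L(y')\ge L(y)$.

Hence $z=y$, that is, $y'\ge y$. Choose $k$ with $y_k=1$. If $y'\ne y$, Statement~1 of Theorem~\ref{thm:mono} gives $L_k(y')<L_k(y)$, which is again a contradiction.
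\end{proof}

\subsection{The balanced model}

We now let the providers agree on any reversible rule. Our main result is that full access persists, and that a single order of priority suffices.

\begin{theorem}
\label{thm:main}
For any $K\ge2$, the following hold in the balanced model.
\begin{enumerate}
\item Pareto-efficient configurations exist.
\item In every efficient configuration, each provider with the smallest blocking probability has full access.
\item Every configuration, and in particular every efficient one, has the same blocking probabilities as some ranked balanced configuration.
\item If $K=2$, the Pareto-efficient configurations are exactly those of the BO model.
\end{enumerate}
\end{theorem}

The theorem of \cite{NJMNP} has two readings, which coincide for two providers: someone may use every free server, and someone keeps no server for itself. Statements~2 and~3 extend both. Each point of the frontier is attained by a ranked configuration whose first provider has full access. Its last provider is never favored over another, in any state.

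The proof is based on an exchange lemma. Call $D\subseteq M$ a \emph{lower set} if $n\in D$ and $0\le n'\le n$ imply $n'\in D$; the empty set is allowed. Given $w\in\R^K$ and $r\in\R$, put
\begin{equation}
\label{eq:F}
f(n):=w\cdot n-r,\qquad F(D):=\sum_{n\in D}\sigma(n)f(n).
\end{equation}

\begin{lemma}
\label{lem:exchange}
Let $K\ge1$, and let $D$ maximize $F$ over the lower sets.
\begin{enumerate}
\item If $w_i>w_j$, $n\in\Z_+^K$ and $n+e_j\in D$, then $n+e_i\in D$.
\item If $w_i=\max_jw_j>0$, $n\in D$ and $|n|<C$, then $n+e_i\in D$.
\end{enumerate}
\end{lemma}

We first deduce the theorem from this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Statement 1.} Given $L^0\in\mathcal L$, maximize $\sum_iL_i$ over the compact set $\{L\in\mathcal L:L\ge L^0\}$. This shows that every configuration is weakly dominated by an efficient one. Apply this to a QoS-stable configuration from Theorem~\ref{thm:param}.

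\medskip\noindent
\emph{Statement 2.} Let $\Phi$ be efficient. A componentwise maximal point of a polytope maximizes a linear function with strictly positive coefficients \cite{Isermann}. So $L(\Phi)$ maximizes $w\cdot L$ over $\mathcal L$ for some $w\in(0,\infty)^K$. Take $r$ in \eqref{eq:F} to be the maximum value.

The indicator of a non-empty lower set $D$ is a balanced configuration, so $F(D)\le0$. On the other hand,
\[
\int_0^1F(\{\Phi>t\})\,dt=\sum_n\sigma(n)\Phi(n)f(n)=0 .
\]
The integrand is a right-continuous step function. Therefore
\begin{equation}
\label{eq:levels}
\{\Phi>t\}\text{ maximizes }F\text{ for every }t\in[0,1).
\end{equation}
Let $w_i$ be a largest weight. Part~2 of Lemma~\ref{lem:exchange}, applied to each level set, shows that $P_i$ has full access. Finally, $B_j\ge\bP(|n|=C)$ for every $j$, with equality exactly when $P_j$ has full access. Equality holds for $P_i$, and hence for every provider with the smallest blocking probability.

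\medskip\noindent
\emph{Statement 3.} Lemma~\ref{lem:exchange} does not order providers with equal weights, so we select a representative by regularization. Equip the functions on $M$ with the inner product $\langle u,v\rangle=\sum_n\sigma(n)u(n)v(n)$. Let $\mathcal C$ be the closed convex cone of nonnegative nonincreasing functions, and let $\Pi$ be the nearest point projection onto $\mathcal C$. Call $u\in\mathcal C$ ranked if it satisfies \eqref{eq:ranked} for some listing. There are finitely many listings, so the ranked functions form a closed set.

We claim that $u=\Pi f$ is ranked for every affine $f(n)=w\cdot n-r$. Since $\Pi$ is continuous, we may assume that the $w_i$ are distinct. We use the classical level set property of isotonic regression \cite{BBBB}, and recall its proof. The projection satisfies $\langle f-u,v\rangle\le0$ for all $v\in\mathcal C$, with equality for $v=u$. Now $u$ is a positive combination of the indicators of its finitely many level sets $D_t=\{u>t\}$, $t\ge0$. Thus $\langle f-u,\one_{D_t}\rangle=0$ for each $t\ge0$, and for any lower set $D$,
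\[
\langle f-t,\one_D\rangle\le\langle u-t,\one_D\rangle
\le\langle u-t,\one_{D_t}\rangle=\langle f-t,\one_{D_t}\rangle .
\]
So Part~1 of Lemma~\ref{lem:exchange} applies to every $D_t$, with $r+t$ in place of $r$. It gives $u(n+e_i)\ge u(n+e_j)$ whenever $w_i>w_j$ and $|n|<C$. This proves the claim.

Now let $\Phi$ be any configuration, and set $u^0=\Phi/\langle\Phi,1\rangle$. Define
\[
Au=(\langle u,1\rangle,\langle u,n_1\rangle,\dots,\langle u,n_K\rangle),\qquad b=Au^0=(1,L(\Phi)).
\]
For $\varepsilon>0$, let $u_\varepsilon$ minimize $\varepsilon\langle u,u\rangle+\|Au-b\|_2^2$ over $\mathcal C$. The first order condition is
\[
\langle f_\varepsilon-u_\varepsilon,\,v-u_\varepsilon\rangle\le0\quad(v\in\mathcal C),
\qquad\text{where }f_\varepsilon=\varepsilon^{-1}A^*(b-Au_\varepsilon).
\]
This says that $u_\varepsilon=\Pi f_\varepsilon$. The range of the adjoint $A^*$ consists of affine functions, so $u_\varepsilon$ is ranked. Comparison with $u^0$ gives
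\[
\langle u_\varepsilon,u_\varepsilon\rangle\le\langle u^0,u^0\rangle,\qquad
\|Au_\varepsilon-b\|_2^2\le\varepsilon\langle u^0,u^0\rangle .
\]
Hence, as $\varepsilon\downarrow0$, there is a limit point $u\in\mathcal C$, which is ranked and has $Au=b$. In particular $u\ne0$, so $u(0)>0$. The required configuration is $u/u(0)$.

\medskip\noindent
\emph{Statement 4.} This sharpens the threshold results of \cite{FGH,RT} to the form we need; see Appendix~\ref{app:two}.
\end{proof}

We turn to the exchange lemma. The idea is to use one set of offending states to build two competitors of $D$, one by deletion and one by insertion.

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
\emph{Part 1.} Fix $\ell\in\Z_+$. We must show that
\[
X:=\{n\in\Z_+^K:\ n_i=\ell,\ \ n+e_j\in D,\ \ n+e_i\notin D\}
\]
is empty.

\emph{Deletion.} For $t\in\Z_+$, let $U_t=\{n+e_j:\ n\in X,\ n_j\ge t\}\subseteq D$. We check that $D\setminus U_t$ is a lower set. Suppose that $n+e_j\in U_t$, $n'\ge n$ and $n'+e_j\in D$. If $n'_i>\ell$, then $n+e_i\le n'+e_j$, which would put $n+e_i$ in $D$. So $n'_i=\ell$. Also $n'+e_i\notin D$, because it lies above $n+e_i$, and $n'_j\ge t$. Thus $n'+e_j\in U_t$, as required.

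By the optimality of $D$, the sum of $\sigma f$ over $U_t$ is nonnegative. Add these inequalities over all $t\ge0$. Each $n\in X$ is counted $n_j+1$ times, and $(n_j+1)\sigma(n+e_j)=a_j\sigma(n)$. Hence
\begin{equation}
\label{eq:delete}
\sum_{n\in X}\sigma(n)\,(f(n)+w_j)\ge0 .
\end{equation}

\emph{Insertion.} The set $X+e_i$ is disjoint from $D$. It lies in $M$ because $|n+e_i|=|n+e_j|$. We check that $D\cup(X+e_i)$ is a lower set. For $n\in X$, the lower neighbors of $n+e_i$ are $n\in D$ and the states $n'+e_i$, where $n'=n-e_k\ge0$ and $k\ne i$. Such an $n'$ has $n'_i=\ell$ and $n'+e_j\in D$. So either $n'+e_i\in D$ or $n'\in X$, as required.

On $X$ we have $\sigma(n+e_i)=a_i\sigma(n)/(\ell+1)$. The optimality of $D$ therefore gives
\begin{equation}
\label{eq:insert}
\sum_{n\in X}\sigma(n)\,(f(n)+w_i)\le0 .
\end{equation}
Subtracting \eqref{eq:delete} from \eqref{eq:insert} leaves $(w_i-w_j)\sum_{n\in X}\sigma(n)\le0$. So $X$ is empty.

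\medskip\noindent
\emph{Part 2.} Assume first that $w_i>w_j$ for all $j\ne i$. Suppose that $n\in D$, $|n|<C$ and $n+e_i\notin D$. By Part~1, no state $n+e_j$ lies in $D$. So $n$ can be deleted, and $f(n)\ge0$. Part~1 also shows that $n-e_j+e_i\in D$ whenever $j\ne i$ and $n_j\ge1$. So $n+e_i$ can be inserted, and $f(n)+w_i\le0$. This contradicts $w_i>0$.

In general, let $T$ be the set of indices of largest weight. Merge them into one provider with that weight and with load $a_T=\sum_{k\in T}a_k$. Write the states of the merged system as $(s,m)$, where $m$ lists the counts outside $T$, and let $\bar F$ be its functional \eqref{eq:F}. Draw independent labels from $T$ with probabilities $a_k/a_T$, let $Z_s$ be the count vector of the first $s$ labels, and put
\[
u(s,m)=\bP\bigl((Z_s,m)\in D\bigr).
\]
This function is nonincreasing, and the multinomial theorem gives
\[
F(D)=\int_0^1\bar F(\{u>t\})\,dt .
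\]
The preimage of a lower set of the merged system is a lower set of $M$ with the same value. Hence $\bar F\le F(D)$ on all lower sets, and each set $\{u>t\}$, $t\in[0,1)$, maximizes $\bar F$.

By the case already treated, $u(s+1,m)=u(s,m)$ whenever $s+|m|<C$. So the event that $(Z_s,m)\in D$ and $(Z_{s+1},m)\notin D$ has probability zero. Every finite sequence of labels has positive probability, and Part~2 follows for all $i\in T$.
\end{proof}

\section{Economics of Sharing}
\label{sec:economics}

Bargaining theory selects a point of the frontier. Following \cite{NJMNP}, we take $-B_i$ as the utility of $P_i$ and no pooling as the disagreement point.

\begin{definition}
Within a given model, a \emph{Nash solution} \cite{Nash} maximizes $\prod_i\max(\Delta_i,0)$. An \emph{egalitarian solution} \cite{Kalai} is a Pareto-efficient configuration with equal gains. A \emph{Kalai--Smorodinsky solution} \cite{KS} is a Pareto-efficient configuration whose gains are proportional to $(\Delta_1^*,\dots,\Delta_K^*)$, where $\Delta_i^*$ is the largest gain of $P_i$ in the model.
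\end{definition}

In \cite{NJMNP}, the last two solutions are shown to be unique for the two-provider BO model. Uniqueness of the Nash solution is left unresolved there, since the utility set is observed not to be convex. Statement~4 of Theorem~\ref{thm:main} removes this obstacle, because it shows that the BO model has the same Pareto frontier as a convex set.

\begin{corollary}
\label{cor:bargain}
\leavevmode
\begin{enumerate}
\item For any $K\ge2$, the probabilistic and BO models each have exactly one egalitarian solution and exactly one Kalai--Smorodinsky solution.
\item For any $K\ge2$, all Nash solutions of the balanced model have the same blocking probabilities.
\item For $K=2$, the BO model has exactly one Nash solution.
\end{enumerate}
\end{corollary}

\begin{proof}
For Statement~1, apply Theorem~\ref{thm:param} with $d=(1,\dots,1)$ and with $d=\Delta^*$. The latter vector is positive because QoS-stable configurations exist.

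In each model, the Nash product attains a positive maximum, and every maximizer is Pareto-efficient. The gain vectors of the balanced model form a convex set, and $\sum_i\log\Delta_i$ is strictly concave on the positive orthant. This gives Statement~2.

For $K=2$, Statement~4 of Theorem~\ref{thm:main} shows that the BO and balanced models have the same Nash solutions. These have a common blocking vector and satisfy $\max_iy_i=1$. By Lemma~\ref{lem:rigid}, they coincide.
\end{proof}

\section{Large Systems: The need for reversibility}
\label{sec:large}

One might expect that no efficient rule of any kind denies free servers to all the providers. This is false. In this section the competitors are all sharing rules, and holding times are exponential.

\begin{proposition}
\label{prop:counter}
Let $K=2$, $N_1=7$, $N_2=C-7$, $a_1=3$, $a_2=C$ and $\mu_2=1$. For every sufficiently large $C$, and every $\mu_1$ that is sufficiently large given $C$, there is a rule that is Pareto-efficient among all sharing rules and gives neither provider full access.
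\end{proposition}

The two providers are restricted for different reasons. The long calls of $P_2$ should not occupy all $C$ servers, since that shuts out $P_1$. On the other hand, it can pay to deny the last free server to a short call of $P_1$, since a long call arriving in the meantime would be lost. The proof is in Appendix~\ref{app:counter}.

\section{Discussion}
\label{sec:discuss}

\subsubsection*{Stochastic Knapsack Analogs}
Consider one operator with $C$ servers who earns revenue at rate $w_i>0$ from each active call of class $i$. An optimal coordinate convex policy, in the sense of \cite{RT}, maximizes $F$ when $r$ is the optimal revenue rate. Lemma~\ref{lem:exchange} shows that such a policy admits class $i$ wherever it admits a class with a lower revenue rate, and that it gives the top class full access. This holds for any number of classes and any loads, provided each call uses one server.

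\subsubsection*{Future Work}
For $K\ge3$, Theorem~\ref{thm:main} gives the structure of the balanced frontier, but not an explicit parametrization like that of Theorem~\ref{thm:param}. Our parametric models limit what each provider borrows, and limits that depend on the lender are not treated. Finally, QoS-stability guards against the departure of one provider. We do not know whether some balanced configuration always withstands every group of providers that could leave and share among themselves.

\appendix

\section{Proof of Theorem~\ref{thm:mono}}
\label{app:mono}

Call a nonnegative sequence on $\Z$ \emph{log-concave} if its support is an interval and $u(k)^2\ge u(k-1)u(k+1)$ for all $k$. Such sequences satisfy
\begin{equation}
\label{eq:lc}
u(s)\,u(t-1)\ge u(s-1)\,u(t)\qquad(s<t),
\end{equation}
and those supported in $\Z_+$ are closed under convolution \cite{KG}. Let $f_j(m)=g_j(m)a_j^m/m!$ for $0\le m\le C$, and $f_j(m)=0$ otherwise. Since $\alpha_j$ is nonincreasing, $f_j$ is log-concave, with $f_j(0)=1$.

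Let $u$ be the convolution of the $f_j$ with $j\ne i$. The law of $n_i$ is proportional to $f_i(m)\sum_{s\le C-m}u(s)$, and the second factor is positive and free of $y_i$. Raising $y_i$ weakly raises each $\alpha_i(k)$, and changes $g_i$ on $\{0,\dots,C\}$ while keeping $g_i(0)=1$. So the law of $n_i$ changes, and becomes larger in the likelihood ratio order.

The law of the other counts given $n_i=m$ does not depend on $y_i$, and the product form defines it for every $0\le m\le C$. It thus suffices to see how the conditional means vary with $m$.

\subsection*{Proof of Statement 1}
Let $V$ be the convolution of $\one_{\Z_+}$ with all the $f_l$ for $l\ne i,j$. Given $n_i=m$, the law of $n_j$ is proportional to $f_j(k)V(C-m-k)$. By \eqref{eq:lc} for $V$, this law decreases with $m$ in the likelihood ratio order. So its mean is nonincreasing in $m$. If $y_j=1$, the largest point of its support is $C-m$. The laws are then distinct, and the mean is strictly decreasing. \qed

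\subsection*{Proof of Statement 2}
Given $n_i=m$, the law of $|n|$ is proportional to $u(s-m)$ on $s\le C$. By \eqref{eq:lc}, this law increases with $m$ in the likelihood ratio order. The smallest point of its support is $m$, so its mean is strictly increasing in $m$. \qed

\section{Proof of Statement 4 of Theorem~\ref{thm:main}}
\label{app:two}

Let $\Phi$ be Pareto-efficient in the balanced model, and take $w$ and $r$ as in \eqref{eq:levels}. By Statement~2, we may assume that $P_1$ has full access. Then $\Phi$ depends only on $n_2$, and its level sets have the form $H_t=\{n\in M:n_2\le t\}$ with $t\in\{0,\dots,C\}$. Put $H_{-1}=\emptyset$. Summing over $n_1$ shows that $F(H_t)-F(H_{t-1})$ is a positive multiple of
\[
\psi(t)=w_2t+w_1h(C-t,a_1)-r .
\]
Suppose that $H_s$ and $H_t$ both maximize $F$, with $t\ge s+2$. Then $\psi(s)\ge0$, $\psi(t)\ge0$ and $\psi(s+1)\le0$. This is impossible, since $\psi$ is strictly concave.

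So $\Phi$ has at most two non-empty level sets, and they are consecutive. Equivalently, when a server is free, $P_2$ is admitted with probability $\min\{1,\max\{0,c-n_2\}\}$ for some $c\in[0,C]$. If $c\le N_2$, then \eqref{eq:cap} gives $L_2\le h(N_2,a_2)$, contrary to QoS-stability. Hence $\Phi$ is the BO configuration $y=(1,(c-N_2)/N_1)$. It remains Pareto-efficient in the smaller BO model.

Conversely, let $y$ be Pareto-efficient in the BO model. It is weakly dominated by an efficient balanced configuration. That configuration is QoS-stable, and is therefore a BO configuration by the above. So it has the same blocking probabilities as $y$, and $y$ is efficient in the balanced model. \qed

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

We use the estimate $E(m,a)\sim\sqrt{2/(\pi m)}$, valid as $m\to\infty$ with $a=m+o(\sqrt m)$ \cite{Jagerman}. Set
\[
\epsilon=E(C,C+3),\qquad w=\frac{3(1-\epsilon)}{C\epsilon},\qquad \Psi=L_1-w\,(C-L_2).
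\]
As $C\to\infty$, we have $\epsilon\to0$, $w\to0$ and $C\epsilon^2\to2/\pi$. Full pooling has carried loads $L_1^\circ=3(1-\epsilon)$ and $L_2^\circ=C(1-\epsilon)$, and hence $\Psi=0$.

The set of rules is compact and $\nu$ depends continuously on the rule. So $\Psi$ has a maximizer, and every maximizer is efficient. We show that every maximizer has the stated properties.

Call $m=C-n_2$ the \emph{level}, and put
\[
G(m)=\sum_{k=0}^m\frac{3^k}{k!},\qquad \varphi(m)=h(m,3)-wm .
\]
Under full pooling, the level has law $q^\circ(m)\propto G(m)C^{C-m}/(C-m)!$, and
\begin{equation}
\label{eq:zero}
\sum_mq^\circ(m)\varphi(m)=0 .
\end{equation}

Fix $C$ and $p_1$, and let $\mu_1\to\infty$ along a sequence of rules for which $p_2$ and $\nu$ converge. Dividing the balance equations by $\mu_1$ shows that the limit law is invariant under the transitions of $P_1$ alone, which preserve the level. Let $q$ be the limit law of the level, and let $\theta_m$ be the limit probability of admitting a call of $P_2$ given level $m$. Flow balance between adjacent levels gives
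\begin{equation}
\label{eq:cut}
(C-m+1)\,q(m-1)=C\,q(m)\,\theta_m\qquad(1\le m\le C).
\end{equation}
The law $q^\circ$ satisfies this with $\theta_m=G(m-1)/G(m)$. Write $\rho=q/q^\circ$.

\medskip\noindent
\textbf{Step 1: The maximum of $\Psi$ stays above a positive constant as $\mu_1\to\infty$.}
Consider the rule that admits every call that finds a free server, except a call of $P_1$ in the state $(2,C-3)$. In the limit, the law of $n_1$ at a level $m\ne3$ is Poisson$(3)$ truncated at $m$. At level $3$ it is truncated at $2$, so $\theta_3=1$. By \eqref{eq:cut}, $\rho$ equals $\rho(3)>0$ for $m\ge3$, and equals $\rho(3)G(3)/G(2)$ for $m\le2$. By \eqref{eq:zero}, $\Psi$ tends to $\rho(3)$ times
\[
\Bigl(\frac{G(3)}{G(2)}-1\Bigr)\sum_{m\le2}q^\circ(m)\varphi(m)-q^\circ(3)\bigl(h(3,3)-h(2,3)\bigr).
\]
Divide this expression by $q^\circ(0)$ and let $C\to\infty$. Then $w\to0$ and $q^\circ(m)/q^\circ(0)\to G(m)$. We have $(G(0),\dots,G(3))=(1,4,17/2,13)$ and $h(m,3)=3G(m-1)/G(m)$ for $m\ge1$. The limit is therefore
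\[
\frac9{17}\,(3+12)-\Bigl(\frac{51}2-\frac{312}{17}\Bigr)=\frac{27}{34}>0 .
\]
So for each large $C$, the limit of $\Psi$ under this rule is positive.

\medskip\noindent
\textbf{Step 2: No maximizer gives $P_1$ full access.}
If $P_1$ has full access, we may take $p_1(n)=1$ for all $|n|<C$ without changing $\nu$. In any limit of such rules, the law of $n_1$ at level $m$ is Poisson$(3)$ truncated at $m$. Thus $\theta_m\le G(m-1)/G(m)$, and $\rho$ is nondecreasing by \eqref{eq:cut}.

Since $\varphi$ is concave and $\varphi(0)=0$, there is an $m_0$ such that $\varphi(m)\ge0$ exactly for $m\le m_0$. By \eqref{eq:zero}, the limit of $\Psi$ is
\[
\sum_mq^\circ(m)\varphi(m)\bigl(\rho(m)-\rho(m_0)\bigr)\le0 .
\]
By compactness, the supremum of $\Psi$ over such rules has limit superior at most $0$ as $\mu_1\to\infty$. By Step~1, none of them is a maximizer when $\mu_1$ is large.

\medskip\noindent
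\textbf{Step 3: No maximizer gives $P_2$ full access.}
If $P_2$ has full access, then $\nu(0,C)>0$. The only neighbor of the state $(0,C)$ is $(0,C-1)$. Rejecting calls of $P_2$ at $(0,C-1)$ therefore replaces $\nu$ by its conditional law on $M\setminus\{(0,C)\}$. Now $\Psi$ is the mean of $n_1-w(C-n_2)$, which vanishes at $(0,C)$. So this change divides $\Psi$ by $1-\nu(0,C)$, a strict improvement when $\Psi>0$.

\medskip\noindent
\textbf{Step 4: For large $C$, every rule with $\Psi\ge0$ is QoS-stable.}
Such a rule has $L_1+wL_2\ge L_1^\circ+wL_2^\circ$. Also $L_1\le3$. By \eqref{eq:cap} and the monotonicity of $h$ in the load,
\[
L_2\le h(C,C)\le h(C,C+3)\le L_2^\circ+3 .
\]
Hence $L_1\ge L_1^\circ-3w$. That is, $B_1\le\epsilon+w$, which is below $E(7,3)$ for large $C$. Likewise,
\[
L_2\ge L_2^\circ-\frac{3\epsilon}{w}\ge h(C,C)-3-\frac{C\epsilon^2}{1-\epsilon}
=h(C,C)-3-\frac2\pi+o(1).
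\]
The Erlang recursion gives $h(m,a)-h(m-1,a)=E(m,a)\,\bigl(m-a+aE(m-1,a)\bigr)$. For $a=C$ and $m=C-j$ with $j$ fixed, this tends to $2/\pi$. So the standalone carried load of $P_2$ is
\[
h(C-7,C)=h(C,C)-\frac{14}{\pi}+o(1).
\]
Since $14/\pi>3+2/\pi$, provider $P_2$ also gains when $C$ is large. These bounds do not involve $\mu_1$, and the proof is complete. \qed

\end{document}
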